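# The Price of a Hard Cutoff: A Sharp Three-Phase Lower Bound for Kernel Training Under Real–Synthetic Data Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data often omits the tail of the real distribution. Wang et al. (2025) study this truncation through a three-phase law for a lookup model and a generalization bound for wide networks. We determine how far guarantees for the wide-network learner can be improved. We place their truncated Zipf mixture on a sphere, with a nondegenerate polynomial target and the same noisy labelling rule for both sources. We then prove a lower bound on the noise-averaged risk of every monotone spectral method, including early-stopped gradient descent with the infinite-width ReLU tangent kernel. The bound is tight up to constants, uniformly in the sample size, the cutoff and the real proportion $\pi$. It has a flat plateau, which for ReLU networks on $\mathbb S^d$ spans a factor $\pi^{-d/(d+1)}+\Delta/\pi$ in sample size, where $\Delta$ is the omitted mass. After the plateau the scaling exponent is $(2d+3)/(3d+3)$, whereas the real examples alone give exponent $1$. For a fixed mixture, removing an arbitrarily small fraction of the synthetic examples restores exponents arbitrarily close to $1$.

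## 1 Introduction

Large models are increasingly trained on a pool of real and generated examples. Generators reproduce common knowledge well and tend to lose rare knowledge. Wang et al. [1] model this by drawing real knowledge from a Zipf law and synthetic knowledge from the same law cut off at rank $k$. They describe a rapid-learning phase, a plateau and a tail-learning phase. They also prove a generalization bound in the neural tangent kernel (NTK) regime and derive a data valuation score from it.

These two results concern different learners. The phases are derived for a model whose accuracy on an item depends on whether it has seen that item. The bound concerns gradient descent, and it charges synthetic data a discrepancy term that does not vanish as the sample grows. One might hope to replace this charge by a constant factor, since the synthetic labels are correct and the real examples cover the tail. This raises two questions. **(Q1)** What is the best scaling law that NTK training can achieve on a truncated mixture? **(Q2)** When does the synthetic part have positive value, and which examples should be removed when it does not?

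For **(Q1)**, we construct instances on the sphere, with noisy labels and a polynomial target, on which the best risk of any monotone spectral method can be determined up to constants. The risk has three phases and two breakpoints, and it tends to zero for every $\pi>0$. However, the cost of truncation is not a constant factor, because the last phase has a worse exponent than real data. This happens even for a constant target. To our knowledge, this is the first matching upper and lower bound for NTK training across all three phases.

For **(Q2)**, we show on the same instances that synthetic data has lost its advantage, up to a constant factor, by the end of the plateau. From then on its harm grows polynomially. The cause is the jump in density at the cutoff, and thinning the synthetic examples next to the cutoff removes it.

## 2 Preliminary

**Notations.** The training set $S$ has $n$ independent examples. Each is real with probability $\pi\in(0,1]$ and synthetic with probability $\varepsilon=1-\pi$. The real examples form $S_1$. Let $\mu$ be the uniform probability measure on $\mathbb S^d$, $d\ge1$, and let $\|\cdot\|_\mu$ be its $L^2$ norm.

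**Long-Tail Mixtures.** Let $p_i\propto i^{-\beta}$ with $\beta>1$. Fix a pole $x_*$, and let $B_i$ be the closed cap centred at $x_*$ with measure $\sum_{j>i}p_j$. Knowledge $i$ is the band $B_{i-1}\setminus B_i$. The tail is $B=B_k$, with mass
$$\Delta=\mu(B)\asymp k^{1-\beta}.$$
Real and test inputs follow $\mu$. Synthetic inputs follow $\mu$ conditioned to avoid $B$. The knowledge frequencies are thus exactly those of [1]. In both sources the label is $f(x)$ plus independent noise of mean zero and variance $\sigma^2>0$.

**Kernel and Target.** Let $\Theta$ be a continuous dot-product kernel, with $\kappa=\Theta(x,x)$ and integral operator $L$ on $L^2(\mu)$. We make two assumptions.

* **(A1)** The eigenvalue of $L$ on spherical harmonics of degree $\ell$ is $\nu_\ell\asymp(1+\ell)^{-s}$, where $s\ge d+1$.
* **(A2)** The target $f$ is a polynomial, the polynomial $g=L^{-1}f$ has no zero on some cap $B_{k_0}$, and $k\ge k_0\ge1$.

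The NTK of a fully connected ReLU network with at least three layers satisfies (A1) with $s=d+1$. The decay for both parities is [5, Corollary 3], and positivity in low degrees follows because the kernel has nonnegative Taylor coefficients. Every polynomial with $g(x_*)\ne0$ satisfies (A2) for some $k_0$. A nonzero constant satisfies it with $k_0=1$.

**NTK Training.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write $\Theta_x=\Theta(x,\cdot)$. Let $\hat T=\frac1n\sum_i\Theta_{x_i}\otimes\Theta_{x_i}$ have positive eigenvalues $\tau_1\ge\tau_2\ge\dots$ and orthonormal eigenvectors $e_j$. A *monotone filter* is a nondecreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$. It defines the predictor
$$\hat f_\psi=\sum_j\frac{\psi(\tau_j)}{\tau_j}\Big\langle \frac1n\sum_i y_i\Theta_{x_i},e_j\Big\rangle e_j .$$
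In the infinite-width limit [4], with squared loss and zero initial output, gradient descent with step sizes $0\le\eta_t\le1/\tau_1$ has the filter $1-\prod_t(1-\eta_t\tau)_+$. This covers the step sizes allowed in [1]. Ridge regression, iterate averaging and spectral cutoff are also monotone.

**Problem Definition.** The excess risk and its optimal value are
$$R(\psi)=\mathbb E\big[\|\hat f_\psi-f\|_\mu^2\mid x_1,\dots,x_n\big],\qquad R^{\rm opt}(S)=\inf_{\psi\text{ monotone}}R(\psi).$$
The filter may depend on the inputs, the target and all parameters, but not on the realized noise. Our goal is to determine $R^{\rm opt}(S)$.

Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\Theta,f,x_*,\sigma,\beta,k_0$ and a failure probability $\delta$. They do not depend on $n$, $k$ or $\pi$.

## 3 Theoretical Analysis

We first state the scaling law and then derive the value of the synthetic data. All proofs are in Appendix A.

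**Three Phase Transitions.** Define a plateau height and two breakpoints by
$$P=\varepsilon^2\Delta^{1+2s/d},\qquad N_1=\frac1{\Delta P},\qquad N_2=\Lambda N_1,\qquad\text{where }\ \Lambda=\pi^{-d/s}+\frac\Delta\pi .$$
Both breakpoints are infinite when $\pi=1$.

> **Theorem 1 (Sharp Three-Phase Law).** Assume (A1) and (A2), and fix $\delta\in(0,1)$. There is a constant $n_0$ such that for all $n\ge n_0$, $k\ge k_0$ and $\pi\in(0,1]$, with probability at least $1-\delta$, we have $R^{\rm opt}(S)\asymp R_*$, where $R_*$ is as follows.
>
> **Phase 1 (Rapid-Learning):** for $n\le N_1$,
> $$R_*=\frac1n\,\big(1+n\varepsilon^2\Delta^2\big)^{\frac d{2s}}.$$
> **Phase 2 (Plateau):** for $N_1<n<N_2$,
> $$R_*=P.$$
> **Phase 3 (Tail-Learning):** for $n\ge N_2$,
> $$R_*=P\,(n/N_2)^{-\frac{2s+1}{2s+d+1}}.$$
> Spectral cutoff attains the upper bound. Suitably stopped gradient descent attains it within a factor $O(\log n)$. This factor is $O(1)$ as $n\to\infty$ with $k$ and $\pi<1$ fixed.

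**Remark #1:** For ReLU networks the last exponent is $(2d+3)/(3d+3)$. No bound on the excess risk that covers these instances can give a better one, whatever the stopping time or admissible step-size schedule. The lower bound also holds for stochastic gradient descent with these step sizes and independent uniform minibatches. Its mean iterate is the gradient descent iterate, so Jensen's inequality applies.

**Remark #2:** In the lookup model the plateau spans a factor $1/\pi$ [1, 3]. Here it spans $\Lambda$, which has that order for fixed $k$ but can be much smaller when $k$ is large. The two terms of $\Lambda$ have different sources. The term $\Delta/\pi$ is the cost of noise in the few tail examples. The term $\pi^{-d/s}$ is the cost of fitting head noise while training long enough to reach the tail.

**Remark #3:** The mechanism is as follows. On real data, a polynomial involves only finitely many eigenfunctions of the kernel. Truncation changes the eigenfunctions and spreads the target over infinitely many of them. The resulting bias first surrounds the tail, then fills it, and finally concentrates along its boundary. The obstruction belongs to the training method: least squares over polynomials of known degree avoids it.

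**Value of Synthetic Data.** We compare training on $S$ with training on $S_1$ alone. This is the leave-one-out comparison for the synthetic contributor.

> **Corollary 2 (Value Reversal).** In the setting of Theorem 1, suppose $\pi n$ exceeds a sufficiently large constant. With probability at least $1-3\delta$,
> $$\frac{R^{\rm opt}(S)}{R^{\rm opt}(S_1)}\asymp\pi nR_* .$$
> The ratio has order $\pi$ when $n\varepsilon^2\Delta^2\le1$. Throughout Phase 3 it has order
> $$\Big(1+\frac{\pi^{1-d/s}}{\Delta}\Big)\Big(\frac n{N_2}\Big)^{\frac d{2s+d+1}} .$$

**Remark:** At first a synthetic example is worth as much as a real one, up to constants. Later, discarding all of them improves the risk by an unbounded factor. Few are needed to do harm. For fixed $k$ and $\pi\ge1/2$, the ratio has order $(1+m^2/n)^{d/(2s+d+1)}$, where $m=\varepsilon n$ is the expected number of synthetic examples. It stays bounded exactly when $m=O(\sqrt n)$.

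## 4 Method

The exponent can be repaired without discarding most of the synthetic data. Choose a $C^\infty$ function $\alpha:\mathbb S^d\to[0,1]$ that vanishes on $B$. Keep every real example, and keep each synthetic example independently with probability $\alpha(x)$.

> **Proposition 3 (Tapering).** Assume (A1), let $f$ be a polynomial, and fix $k$, $\pi>0$, $\alpha$ and $\gamma>0$. For large $n$, with probability at least $1-\delta$, suitably stopped gradient descent on the retained examples has risk at most $Cn^{-1+\gamma}$. The same holds without thinning if the synthetic inputs have any fixed $C^\infty$ density. Here $C$ may depend on all the fixed objects.

We may take $\alpha=1$ outside a thin neighbourhood of $B$, so the expected fraction removed is arbitrarily small. The removed examples carry the rarest knowledge that the generator still produces.

This also limits what a discrepancy can say about value. Among synthetic distributions that avoid $B$, the hard cutoff minimizes the total variation distance to the real distribution. Yet under (A2), its mixture has a worse exponent than the mixture with any smooth one.

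## 5 Related Work

**Scaling Laws and Model Collapse.** The lookup model is due to Hutter [2]. Dohmatob et al. [3] introduced tail truncation into it and showed that real data eventually ends the plateau. Wang et al. [1] is the closest work, and we use its names for the phases. Strong model collapse [6] is driven by a shift in the labelling function, which is absent here. Recent work gives upper and lower bounds for mixtures in high-dimensional linear regression [7, 8]. Our law comes from truncating the inputs of a fixed kernel, which changes its eigenfunctions as well as its eigenvalues.

**Spectral Methods.** Unweighted ridge regression can be minimax optimal over a ball of $\mathcal H$ under bounded density ratios [9]. Fan et al. [10] obtain optimal rates for unweighted spectral methods and smoother targets, with smoothness measured by the training distribution's operator. Theorem 1 shows that it cannot be measured by the test distribution's operator instead.

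Exact error curves are known for analytic filters when training and test distributions agree [11], and ridge regression is known to saturate [12]. The idea that a boundary can limit a smoother's rate goes back at least to Rice and Rosenblatt [13]. Our bound covers all monotone filters and stays sharp as the tail shrinks and the density ratio $1/\pi$ diverges. One trace estimate in our upper bound is due to Mourtada and Rosasco [14].

## 6 Conclusion

For noisy polynomial targets on the sphere satisfying (A2), monotone kernel training on a truncated Zipf mixture follows a sharp three-phase law. The penalty for synthetic data vanishes with the sample size, but a hard cutoff permanently lowers the exponent, and tapering repairs it. The results concern fixed dimension and infinite width. They do not address feature learning or stopping rules that use the realized label noise, and we report no experiments.

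## Appendix A. Proofs of Theoretical Analysis

### A.1 Conventions and basic estimates

Replacing $f$ by $-f$ if necessary, assume $g\gtrsim1$ on $B_{k_0}$. Let $r$ be the geodesic radius of $B$, so $\Delta\asymp r^d$. The input density $\rho$ equals $\pi$ on $B$ and a constant $\bar\rho\in[1,1/p_1]$ elsewhere. It satisfies
$$1-\rho=\frac{\varepsilon(\mathbf 1_B-\Delta)}{1-\Delta},\qquad\int|1-\rho|\,d\mu=2\varepsilon\Delta .$$
Put $Tv=L(\rho v)$ and $L_Bv=L(\mathbf 1_Bv)$. Recall that $\langle Lv,v'\rangle=\int vv'\,d\mu$ for $v'\in\mathcal H$. As operators on $\mathcal H$, we have $\mathbb E\hat T=T$ and $L-L_B\preceq T\preceq L/p_1$.

Write $\Psi=\psi(\hat T)$ and $\|v\|_n^2=\frac1n\sum_iv(x_i)^2$. The bias–variance decomposition is
$$R(\psi)=\|b\|_\mu^2+V,\qquad b=(I-\Psi)f,\qquad V=\frac{\sigma^2}n\sum_j\frac{\psi(\tau_j)^2}{\tau_j}\|e_j\|_\mu^2. \tag{1}$$

**Sobolev norms.** Let $\|v\|_{(t)}^2=\sum_\ell(1+\ell)^{2t}\|v_\ell\|_\mu^2$, where $v_\ell$ is the harmonic component of degree $\ell$. By (A1),
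$$\|v\|\asymp\|v\|_{(s/2)},\qquad\|L^{-1}v\|_\mu\asymp\|v\|_{(s)},\qquad\|Lv\|\asymp\|v\|_{(-s/2)}.$$
Suppose $v$ is supported on a set of measure $O(w)$, and its derivatives of each order $j\ge0$ are $O_j(\omega^{-j})$, where $\omega\lesssim1$. Interpolation between integer orders gives, for fixed $t\ge0$,
$$\|v\|_{(t)}\lesssim w^{1/2}\omega^{-t}. \tag{2}$$
A *bump of radius $\omega$* is such a function with values in $[0,1]$, supported in a cap of radius $\omega$ and equal to $1$ on the concentric cap of half the radius.

Rotation invariance and the $O((1+\ell)^{d-1})$ multiplicity of $\nu_\ell$ give, for all $x$ and $\lambda>0$,
$$\langle\Theta_x,(L+\lambda)^{-1}\Theta_x\rangle=\operatorname{tr}L(L+\lambda)^{-1}\lesssim\lambda^{-d/s}. \tag{3}$$

**Probability.** Every probabilistic step uses Markov's inequality: a nonnegative $X$ satisfies $X\le(20/\delta)\mathbb EX$ except with probability $\delta/20$. For each $(n,k,\pi)$ we use it fewer than twenty times, always on variables that do not depend on $\psi$. We work on the intersection of these events.

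For a bounded function $v$, put $Ev=\frac1n\sum_iv(x_i)\Theta_{x_i}$. This equals $\hat Tv$ when $v\in\mathcal H$. Cauchy–Schwarz and independence give
$$\|Ev\|\le\sqrt\kappa\|v\|_n,\qquad\|(\hat T+\lambda)^{-1/2}Ev\|\le\|v\|_n,\qquad\mathbb E\|Ev-L(\rho v)\|^2\le\frac\kappa n\int v^2\rho\,d\mu. \tag{4}$$
Let $\hat T_1\preceq\hat T$ be the part of the sum defining $\hat T$ that comes from real examples. Second moments in Hilbert–Schmidt norm give
$$\|\hat T-T\|_{\rm op}\lesssim n^{-1/2},\qquad\|\hat T_1-\pi L\|_{\rm op}\lesssim(\pi/n)^{1/2}. \tag{5}$$

### A.2 Supporting lemmas

Let $\tau_0=\frac12\min_{\ell\le\deg f}\nu_\ell$, and let $\Pi$ project onto the eigenvectors of $\hat T$ with eigenvalue above $\tau_0$. The effect of truncation is carried by
$$z=(L-T)g=L\big((1-\rho)g\big).$$

**Lemma 4.** *We have $f=\Pi f+z+\hat T\bar z+\zeta$, where $\|z\|+\|\bar z\|\lesssim\varepsilon\Delta$ and $\|\zeta\|\lesssim n^{-1/2}$.*

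*Proof.* For $\ell\le\deg f$, put $z^{(\ell)}=(L-T)g_\ell$. Then $\|z^{(\ell)}\|\le\sqrt\kappa\int|1-\rho||g_\ell|\,d\mu\lesssim\varepsilon\Delta$, and
$$(\nu_\ell-\hat T)g_\ell=z^{(\ell)}+(T-\hat T)g_\ell .$$
The operator $G_\ell=(\nu_\ell-\hat T)^{-1}(I-\Pi)$ has norm at most $1/\tau_0$ and satisfies $\nu_\ell G_\ell=I-\Pi+\hat TG_\ell$. Applying $\nu_\ell G_\ell$ to the last display gives
$$(I-\Pi)f_\ell=z^{(\ell)}+\hat T(G_\ell-\hat T^{-1}\Pi)z^{(\ell)}+\nu_\ell G_\ell(T-\hat T)g_\ell .$$
Sum over $\ell$ and use (5). ∎

**Lemma 5.** *There is a constant $K_1$ for which the following hold.*

*(a) If $h\ge K_1r$, $nh^{2s}\ge K_1$ and $\lambda=h^s$, then*
$$\hat T+\lambda\succeq\tfrac12(L+\lambda),\qquad\|(\hat T+\lambda)^{-1/2}z\|\lesssim\varepsilon\Delta h^{-d/2}.$$

*(b) If $h\le r/K_1$, $\pi nh^{2s}\ge K_1$ and $\lambda=\pi h^s$, then*
$$\hat T+\lambda\succeq\tfrac\pi2(L+h^s),\qquad\|(\hat T+\lambda)^{-1}z\|+\varepsilon\Delta\lesssim M:=\frac\varepsilon\pi\big(r^{d-1}h^{1-s}\big)^{1/2}.$$

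*Proof.* (a) By (3), $L_B\preceq C\Delta h^{-d}(L+\lambda)\preceq\frac14(L+\lambda)$. By (5), $\|\hat T-T\|_{\rm op}\le\lambda/4$. Together with $T\succeq L-L_B$, these prove the first claim. The second follows from the first, (3), and the triangle inequality for $z=\int(1-\rho)g\,\Theta_x\,d\mu$.

(b) By (5), $\|\hat T_1-\pi L\|_{\rm op}\le\lambda/2$, which proves the first claim. Also $\varepsilon\Delta\lesssim M$, because $r,h\lesssim1$. Now write $z=L(\rho u)$, where
$$u=(1/\rho-1)g=c_0g+c_1g\mathbf 1_B,\qquad|c_0|=1-\frac1{\bar\rho}\lesssim\varepsilon\Delta,\qquad c_1=\frac1\pi-\frac1{\bar\rho}\asymp\frac\varepsilon\pi. \tag{6}$$
Let $\phi$ be a smooth radial cutoff supported in $B$, equal to $1$ within distance $r-h$ of $x_*$, with derivatives of order $j$ bounded by $O_j(h^{-j})$. For integers $j\ge1$,
$$\|g\phi\|_{(j)}^2\lesssim r^d+r^{d-1}h^{1-2j}\lesssim r^{d-1}h^{1-2j}.$$
Since $s/2\ge1$, interpolation extends this to order $s/2$. Hence $v=c_0g+c_1g\phi$ satisfies
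$$\|v\|\lesssim M,\qquad\mathbb E\|u-v\|_n^2\lesssim c_1^2\pi r^{d-1}h\asymp\lambda M^2 .$$
Moreover, (4) gives $\mathbb E\|z-Eu\|^2\lesssim\varepsilon^2\Delta/(\pi n)\lesssim\varepsilon^2r^dh^{2s}\lesssim\lambda^2M^2$. Finally $z=\hat Tv+E(u-v)+(z-Eu)$, so
$$\|(\hat T+\lambda)^{-1}z\|\le\|v\|+\lambda^{-1/2}\|u-v\|_n+\lambda^{-1}\|z-Eu\|\lesssim M.\qquad∎$$

**Lemma 6.** *For $n\ge n_0$, every monotone filter has $R(\psi)\gtrsim1/n$.*

*Proof.* A polynomial that is nonzero on the sphere cannot vanish on a cap, so $\langle f,Tf\rangle\ge\int_{B_1^c}f^2d\mu\gtrsim1$. By (5), $\|f\|_n\gtrsim1$ and $\tau_1\gtrsim1$.

If $\psi(\tau_1)\ge1/2$, the term $j=1$ in (1) suffices, because $\|e_1\|_\mu^2\gtrsim\langle e_1,Te_1\rangle\ge\tau_1/2$. Otherwise $\|b\|_n\ge\|f\|_n/2$. Since $\|b\|\le\|f\|$, (5) then gives $\|b\|_\mu^2\gtrsim\langle b,Tb\rangle\gtrsim1$. ∎

**Lemma 7 (Test inequality).** *There is a constant $C$ such that, for every smooth $\chi$ and every monotone filter,*
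$$\langle z,\chi\rangle-|\langle\Psi z,\chi\rangle|-C\varepsilon\Delta\|\hat T\chi\|\le C\,R(\psi)^{1/2}\|\chi\|_{(s)} .$$

*Proof.* Apply $I-\Psi$ to Lemma 4 and pair with $\chi$:
$$\langle z-\Psi z,\chi\rangle=\langle b,\chi\rangle-\langle\Pi b,\chi\rangle-\langle(I-\Psi)\bar z,\hat T\chi\rangle-\langle(I-\Psi)\zeta,\chi\rangle .$$
Here $|\langle b,\chi\rangle|\le\|b\|_\mu\|L^{-1}\chi\|_\mu$. By (5), $\|\Pi b\|\le\|\hat Tb\|/\tau_0\lesssim\|b\|_\mu+n^{-1/2}$. Now use $\|\chi\|\lesssim\|\chi\|_{(s)}$, and absorb $n^{-1/2}$ by Lemma 6. ∎

We bound the middle term of Lemma 7 by one of two forms of Cauchy–Schwarz:
$$|\langle\Psi z,\chi\rangle|\le\|(\hat T+\lambda)^{-1/2}z\|\,\big(\|\chi\|_n+\lambda^{1/2}\|\Psi\chi\|\big), \tag{7}$$
$$|\langle\Psi z,\chi\rangle|\le\|(\hat T+\lambda)^{-1}z\|\,\big(\|\hat T\chi\|+\lambda\|\Psi\chi\|\big). \tag{8}$$
If $\psi(\lambda)\le\gamma$, splitting the spectrum at $\lambda$ gives
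$$\|\Psi\chi\|\le\gamma\|\chi\|+\min\big\{\lambda^{-1/2}\|\chi\|_n,\ \lambda^{-1}\|\hat T\chi\|\big\}. \tag{9}$$
The next lemma treats the other case.

**Lemma 8 (Variance).** *There is a constant $K_2$ with the following property. Let $U$ be a cap on which $\rho$ equals a constant $\rho_U$. Suppose $\lambda\le\rho_U\mu(U)^{s/d}/K_2$ and $n\lambda\ge K_2$. Then every monotone filter has*
$$V\gtrsim\psi(\lambda)^2\,\frac{\mu(U)}{n\rho_U}\Big(\frac{\rho_U}\lambda\Big)^{d/s}.$$

*Proof.* Put $\omega=K(\lambda/\rho_U)^{1/s}$ for a large constant $K$. For $K_2$ large, $U$ contains $J\gtrsim\mu(U)\omega^{-d}$ bumps of radius $\omega$ with disjoint supports. Rescale them to functions $\phi_i$ with $\|\phi_i\|_\mu=1$. By (2) and the choice of $K$, $\lambda\|\phi_i\|^2\le\rho_U/4$.

Let $A=\sum_{\tau_j\ge\lambda}\tau_j^{-1}e_j\otimes e_j$. Monotonicity and Bessel's inequality in (1) give
$$V\ge\frac{\sigma^2\psi(\lambda)^2}n\sum_i\|A^{1/2}L\phi_i\|^2 .$$
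We have $\rho_UL\phi_i=T\phi_i$, $\hat TA\hat T\succeq\hat T-\lambda$ and $A\preceq\lambda^{-1}I$. Therefore
$$\rho_U^2\|A^{1/2}L\phi_i\|^2\ge\tfrac12\big(\|\phi_i\|_n^2-\lambda\|\phi_i\|^2\big)-\lambda^{-1}\|(\hat T-T)\phi_i\|^2 .$$
The sum $\sum_i\|\phi_i\|_n^2$ has mean $J\rho_U$. Since $\sum_i\phi_i^2\lesssim\omega^{-d}$, its variance divided by its squared mean is $O(1/(n\rho_U\omega^d))=O(1/(n\lambda))$. It is thus at least $\frac34J\rho_U$ for large $K_2$. By (4), the last terms sum to $O(J\rho_U/(n\lambda))$. Hence $\sum_i\|A^{1/2}L\phi_i\|^2\ge J/(8\rho_U)$. ∎

### A.3 Proof of Theorem 1

Define the two scales
$$h_1=(n\varepsilon^2\Delta^2)^{-\frac1{2s}},\qquad h_2=r\min\Big\{1,(N_2/n)^{\frac1{2s+d+1}}\Big\}.$$
The condition $n\le N_1$ is equivalent to $h_1\ge\Delta^{1/d}$, and in that range $R_*\asymp(1+h_1^{-d})/n$. For $n>N_1$, substitution gives
$$R_*\asymp\varepsilon^2r^{d-1}h_2^{2s+1}\lesssim\Lambda h_2^{-d}/n, \tag{10}$$
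and the last two quantities have the same order when $n\ge N_2$. Since $r^{2s}\gtrsim P$ and $\pi N_2P=\pi\Lambda/\Delta\ge1$, we also have
$$\pi nh_2^{2s}\gtrsim(\pi nP)^{\frac{d+1}{2s+d+1}}\qquad\text{whenever }\pi nP\ge1. \tag{11}$$
Steps 1–3 prove the lower bound for an arbitrary monotone filter. Step 4 proves the upper bound.

**Step 1: $n\le N_1$.** We choose constants $K$ large, $\gamma$ small and $h_0$ small, in that order. If $h_1\ge h_0$, Lemma 6 suffices. Otherwise put $\lambda=(Kh_1)^s$. Then $n\lambda\ge n\lambda^2\ge K^{2s}$, and Lemma 5(a) applies with $h=Kh_1$.

If $\psi(\lambda)>\gamma$, Lemma 8 with $U=B_1^c$ gives $V\gtrsim h_1^{-d}/n$, as required.

If $\psi(\lambda)\le\gamma$, let $\chi$ be a bump of radius $h_1$ at $x_*$. Since $r\lesssim h_1<h_0$,
$$\langle z,\chi\rangle=\frac\varepsilon{1-\Delta}\Big(\int_Bg\chi\,d\mu-\Delta\int g\chi\,d\mu\Big)\gtrsim\varepsilon\Delta .$$
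Also $\|\chi\|_n\lesssim h_1^{d/2}$. By (2), (4), (7) and (9),
$$|\langle\Psi z,\chi\rangle|+\varepsilon\Delta\|\hat T\chi\|\lesssim\varepsilon\Delta\big(K^{-d/2}+\gamma K^{(s-d)/2}+h_0^{d/2}\big).$$
The implied constants in the last two displays do not depend on $K,\gamma,h_0$, so we can make the bracket as small as needed. Lemma 7 then gives $R(\psi)\gtrsim\varepsilon^2\Delta^2h_1^{2s-d}=h_1^{-d}/n$.

**Step 2: for $n>N_1$, we have $R(\psi)\gtrsim\min\{P,1/(\pi n)\}$.** Let $\chi$ be a bump of radius $r$ at $x_*$. Then
$$\langle z,\chi\rangle=\varepsilon\int g\chi\,d\mu\gtrsim\varepsilon\Delta,\qquad\|\chi\|_n\lesssim(\pi\Delta)^{1/2},\qquad\|\chi\|_{(s)}\lesssim\Delta^{1/2}r^{-s}.$$
Since $|\langle e_j,\chi\rangle|\le\|e_j\|_\mu\|L^{-1}\chi\|_\mu$, Cauchy–Schwarz and (1) give
$$\|\Psi\chi\|^2\le\|\chi\|_n\Big(\sum_j\frac{\psi(\tau_j)^2}{\tau_j}\langle e_j,\chi\rangle^2\Big)^{1/2}\lesssim(\pi nV)^{1/2}\Delta r^{-s}.$$
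As $n>N_1\gtrsim r^{-2s}$, Lemma 5(a) applies with $h$ a large constant multiple of $r$. By (7),
$$|\langle\Psi z,\chi\rangle|+\varepsilon\Delta\|\hat T\chi\|\lesssim\varepsilon\Delta\big(\pi^{1/2}+(\pi nV)^{1/4}\big)\lesssim\varepsilon\Delta\,(\pi nR(\psi))^{1/4},$$
where the last step uses Lemma 6. So either $\pi nR(\psi)\gtrsim1$, or Lemma 7 gives $R(\psi)\gtrsim\varepsilon^2\Delta r^{2s}\asymp P$.

**Step 3: $n>N_1$.** We choose constants $K\ge K_1$ large, $a$ small, $\gamma$ small and $K'$ large, in that order. If $\pi nP\le K'$, Step 2 gives $R(\psi)\gtrsim P\ge R_*$. Otherwise put
$$h=h_2/K,\qquad\lambda=\pi h^s,\qquad\omega=ah,\qquad w=\omega r^{d-1}.$$
By (11) and the choice of constants, Lemma 5(b) applies, Lemma 8 applies to both $B_1^c$ and $B$, and $\pi n\omega^s\ge1$.

If $\psi(\lambda)>\gamma$, the two applications of Lemma 8 give $V\gtrsim(\pi^{-d/s}+\Delta/\pi)h^{-d}/n$. This is $\gtrsim R_*$ by (10).

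Suppose now that $\psi(\lambda)\le\gamma$. We build a test function supported on both sides of $\partial B$ and vanishing near it. Let $\theta$ be the distance to $x_*$, and put $t=(\theta-r)/\omega$. On radial functions, $\omega^2$ times the spherical Laplacian is
$$\mathcal D=\partial_t^2+\omega(d-1)\cot(r+\omega t)\,\partial_t .$$
On $[-2,2]$, its coefficients and each of their derivatives are uniformly bounded. This holds because $\omega$ is at most a small multiple of $r$, and $\partial B$ stays away from $-x_*$.

Let $m=\lceil s/4\rceil$. Solve $\mathcal DY_1=0$ with $Y_1(0)=0$ and $Y_1'(0)=1$. For $j<m$, solve $\mathcal DY_{j+1}=Y_j$ with zero initial data. By Grönwall's inequality and the equations, these functions and each of their derivatives are uniformly bounded on $[-2,2]$. Let $\Phi$ be $Y_m$ times a fixed smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Set
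$$\chi_0=\mathcal D^m\Phi,\qquad\chi=\pi\chi_0/\rho .$$
Since $\chi_0$ vanishes for $|t|<1$, the function $\chi$ is smooth. Applying (2) to $\chi$ and $\Phi$ gives
$$\|\chi\|\lesssim w^{1/2}\omega^{-s/2},\qquad\|\chi\|_{(s)}\lesssim w^{1/2}\omega^{-s},$$
$$\|T\chi\|=\pi\|L\chi_0\|\lesssim\pi\omega^{2m}\|\Phi\|_{(2m-s/2)}\lesssim\pi w^{1/2}\omega^{s/2}.$$
By (4), $\|(\hat T-T)\chi\|\lesssim(\pi w/n)^{1/2}\le\pi w^{1/2}\omega^{s/2}$. So $\|\hat T\chi\|$ obeys the same bound as $\|T\chi\|$.

Near $\partial B$ we have $\mathcal D^{m-1}\Phi=Y_1$. The divergence theorem therefore gives $\int_B\chi_0\,d\mu\asymp w$ and $\int\chi_0\,d\mu=0$. Because $\chi_0$ is radial, replacing $g$ by its mean on $\partial B$ changes each of $\int_Bg\chi_0\,d\mu$ and $\int g\chi_0\,d\mu$ by $O(\omega w)$. By (6), for small $a$,
$$\langle z,\chi\rangle=\pi c_1\int_Bg\chi_0\,d\mu+\pi c_0\int g\chi_0\,d\mu\gtrsim\varepsilon w .$$
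On the other hand, $M=(\varepsilon/\pi)(w/a)^{1/2}h^{-s/2}$. By Lemma 5(b), (8) and (9),
$$|\langle\Psi z,\chi\rangle|+\varepsilon\Delta\|\hat T\chi\|\lesssim M\big(\|\hat T\chi\|+\gamma\lambda\|\chi\|\big)\lesssim\varepsilon w\big(a^{(s-1)/2}+\gamma a^{-(s+1)/2}\big).$$
The implied constants in the last two displays do not depend on $a$ or $\gamma$, so we can make the bracket as small as needed. Lemma 7 and (10) give $R(\psi)\gtrsim\varepsilon^2w\omega^{2s}\asymp R_*$. This completes the lower bound.

**Step 4: the upper bound.** For $0<\lambda\le\tau_0$ and $Q\ge1$, consider a filter satisfying
$$1-\psi(\tau)\lesssim\frac{\lambda^2}{(\tau+\lambda)^2},\qquad\frac{\psi(\tau)^2}\tau\lesssim\frac Q{\tau+\lambda},\qquad1-\psi(\tau)\le n^{-1/2}\ \text{ for }\tau>\tau_0 .$$
Spectral cutoff, $\psi(\tau)=\mathbf 1\{\tau>\lambda\}$, qualifies with $Q=1$. Gradient descent with $\eta=1/(2\kappa)$ and $t=\lceil\eta^{-1}(\lambda^{-1}+\tau_0^{-1}\log n)\rceil$ steps qualifies with $Q=1+\lambda\log n$. Indeed, it has $1-\psi(\tau)\le e^{-\eta t\tau}$ and $\psi(\tau)\le\min\{1,\eta t\tau\}$.

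For any such filter, (1) gives
$$V\lesssim\frac Qn\operatorname{tr}L(\hat T+\lambda)^{-1}. \tag{12}$$
If $\hat T+\lambda\succeq\vartheta L/2$ for some $\vartheta>0$, then $\|v\|_\mu^2\le(2/\vartheta)\|(\hat T+\lambda)^{1/2}v\|^2$ on $\mathcal H$. Apply this to $v=(I-\Psi)(z+\hat T\bar z)$, and bound the other two terms from Lemma 4 in $\mathcal H$. This gives
$$\|b\|_\mu^2\lesssim\frac1n+\frac{\lambda^3}\vartheta\Big(\|(\hat T+\lambda)^{-1}z\|^2+\varepsilon^2\Delta^2\Big). \tag{13}$$

*Case $n\ge KN_2$, for a large constant $K$.* Take $h=h_2$ and $\lambda=\pi h^s\le\tau_0$. By (11), Lemma 5(b) applies and $n\lambda\ge1$. Then (13) with $\vartheta=\pi$ gives
$$\|b\|_\mu^2\lesssim1/n+\varepsilon^2r^{d-1}h^{2s+1}.$$
For the variance, use $L\preceq L_B+T$. Lemma 5(b) and (3) give $\operatorname{tr}L_B(\hat T+\lambda)^{-1}\lesssim\Delta h^{-d}/\pi$.

For the other trace we follow [14]. Add one independent input, and put $W=\sum_{i\le n+1}\Theta_{x_i}\otimes\Theta_{x_i}$. The Sherman–Morrison formula and exchangeability give the first inequality below. The second follows from Jensen's inequality, $T\preceq L/p_1$ and (3):
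$$\mathbb E\operatorname{tr}T(\hat T+\lambda)^{-1}\le\Big(1+\frac\kappa{n\lambda}\Big)\mathbb E\operatorname{tr}W(W+n\lambda)^{-1}\lesssim\lambda^{-d/s}.$$
Thus $V\lesssim Q\Lambda h^{-d}/n$, and (10) gives $R(\psi)\lesssim QR_*$. For fixed $k$ and $\pi<1$, we have $\lambda\log n\to0$, so $Q\to1$.

*Case $n<KN_2$.* Let $h$ be a large constant multiple of $\max\{h_1,r\}$, so that the hypotheses of Lemma 5(a) hold. Then $h\asymp h_1$ if $n\le N_1$, and $h\asymp r$ otherwise.

If $h^s\le\tau_0$, take $\lambda=h^s$. By (12), (3) and (13) with $\vartheta=1$,
$$R(\psi)\lesssim\varepsilon^2\Delta^2h^{2s-d}+Qh^{-d}/n\lesssim QR_* .$$
If $h^s>\tau_0$, which includes $\pi=1$, take $\lambda=\tau_0$. Lemma 4 and (12) give $R(\psi)\lesssim\varepsilon^2\Delta^2+Q/n$ directly. When $n\le N_1$, we have $h_1\gtrsim1$, so $\varepsilon^2\Delta^2\lesssim1/n$. When $n>N_1$, we have $\Delta\asymp1$, so $\varepsilon^2\Delta^2\asymp P\ge1/n$. In both cases $R(\psi)\lesssim QR_*$. ∎

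### A.4 Proof of Corollary 2

With probability at least $1-\delta$, we have $|S_1|\asymp\pi n$ and $|S_1|\ge n_0$. Given its size, $S_1$ is an independent real sample. Theorem 1 with real proportion $1$ therefore gives $R^{\rm opt}(S_1)\asymp1/(\pi n)$. Divide Theorem 1 for $S$ by this estimate, and use $\pi N_2P=1+\pi^{1-d/s}/\Delta$. ∎

### A.5 Proof of Proposition 3

With probability tending to one, at least $\pi n/2$ examples are retained. Given their number, their inputs are independent with density $\rho'\propto\pi+\varepsilon\alpha/(1-\Delta)$. This density is smooth and positive. So is the mixture density in the second assertion, and we use no other property.

Let $T'v=L(\rho'v)$, and let $\hat T$ now refer to the retained examples. Both $L^{-1}$ and division by $\rho'$ preserve $C^\infty$. Hence, for each integer $j\ge1$, we have $f=(T')^jv$ for some $v\in C^\infty\subset\mathcal H$. As in (5), $\|\hat T-T'\|_{\rm op}\lesssim n^{-1/2}$, and so $\|\hat T^j-(T')^j\|_{\rm op}\lesssim n^{-1/2}$.

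After $t$ steps of size $\eta=1/(2\kappa)$,
$$\|b\|\lesssim\sup_{\tau\ge0}\tau^je^{-\eta t\tau}+n^{-1/2}\lesssim t^{-j}+n^{-1/2}.$$
Since $\psi(\tau)^2/\tau\le\eta t$, (1) gives $V\lesssim t/n$. Taking $t=\lceil n^{1/(2j+1)}\rceil$ gives risk $O(n^{-1+1/(2j+1)})$. Choose $j$ with $1/(2j+1)\le\gamma$. ∎
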